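# A Tangent-Line Proof of Optimality for Control-Cost-Parametrized Universal Stabilizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a single-input control-affine system with a control Lyapunov function, Krstić and Bhan turn a prescribed cost on control into an "expander" of the min-norm feedback, and show that the expanded feedback is stabilizing and infinite-horizon optimal. We derive their theorem, including the existence of the expander, from one fact: a strictly convex function lies above its tangent lines. The proof needs no second derivative, differential inequality, or stationarity condition. It covers every $C^1$ cost that vanishes at zero and has a class $\mathcal K_\infty$ derivative. As in the original, attainment of the optimum presupposes that the closed loop has a solution, which holds when the feedback is continuous. The same argument yields semiglobal practical stability under a sufficiently accurate approximate expander, and a second-order cost error on bounded sets where the optimal control is bounded away from zero.

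## 1. Introduction

**Background.** A control Lyapunov function (CLF) $V$ for $\dot x=f(x)+g(x)u$ yields explicit stabilizers, among them Sontag's formula [2] and the Freeman–Kokotović min-norm law $u_0$ [3]. Krstić and Bhan [1] let the designer prescribe the cost $\gamma$ on control as well. They invert the contractor $\Theta(z)=z-\gamma(z)/\gamma'(z)$ and apply the resulting expander $\kappa$ to $|u_0|$. Their main result, [1, Theorem 1], says that this feedback is optimal for a running cost $q(x)+r(x)\gamma(|u|)$, with value function $V$.

Their proof has several separate parts. Monotonicity of $\Theta$ comes from a computation with $\gamma''$. Unboundedness of $\Theta$ is proved by contradiction, by integrating a differential inequality. The expander is then rewritten through the derivative of the Legendre–Fenchel transform. Finally, the stationarity equation of the Hamiltonian is solved in an auxiliary dual variable, and the solution is matched to the rewritten expander.

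**This paper's aim and results.** We replace these parts by one inequality. The tangent to $\gamma$ at $z>0$ meets the horizontal axis at $\Theta(z)$. That $\gamma$ lies above this tangent can be written as

$$
\Theta(z)=\max_{v\in\mathbb R}\left[v-\frac{\gamma(|v|)}{\gamma'(z)}\right].
$$

The right side increases to infinity with $z$, so the expander exists. When $z$ is the magnitude of the expanded feedback, the Hamiltonian is $|L_gV|$ times the amount by which the bracket falls short of its maximum. Optimality follows by integration along trajectories.

**Related literature.** The theorem and the feedback law are due to [1], whose proof is the only one we know. The closest earlier argument is that of Krstić [4, Theorem 2], who introduced contractors and expanders for positive systems. For a predator–prey model, he writes the control weight as a quotient by the slope of the cost at the expanded input, and evaluates the Hamiltonian through the contractor. We use the weight in this form. In that theorem the monotonicity and unboundedness of the contractor are hypotheses, and the minimizer is found by stationarity.

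The tangent inequality is a reparametrization of Young's inequality [5, Theorem 156], from which we also take the area argument in Lemma 1. Young's inequality is used for inverse optimality by Krstić and Li [6] and, recently, in [7]. The gap in the tangent inequality is a Bregman divergence, which extends completion of squares to nonquadratic control costs in [8]. Integration of the Hamiltonian is the classical verification argument; see [9]. What we add is the observation that one inequality both constructs the expander and proves its optimality.

**Paper's specific contributions.**

- *A short proof of all five assertions of [1, Theorem 1].* It uses only elementary calculus and Peano's existence theorem, and it drops the hypotheses on $\gamma''$.
- *Treatment of the steps left implicit in [1].* We cover the states where $u_0=0$ and the passage to the infinite horizon, with no terminal condition on competing controls.
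- *Consequences for approximate expanders.* We give a short proof of a corrected form of [1, Theorem 2]. Its second-order estimate is proved away from small nonzero controls, and an example shows that the unrestricted estimate fails.

**Organization of the paper.** Lemma 1 in Section 2 and Theorem 1 in Section 3 contain the whole proof of the main result. Section 4 states the consequences for approximate expanders, and Section 5 proves them.

## 2. Contractor and Expander from a Tangent Line

A function on $[0,\infty)$ is of class $\mathcal K_\infty$ if it is continuous, strictly increasing, unbounded, and zero at zero. Throughout, we assume

$$
\gamma\in C^1[0,\infty),\qquad \gamma(0)=0,\qquad \gamma'\in\mathcal K_\infty . \tag{1}
$$

Every cost admitted in [1] satisfies (1). The Legendre–Fenchel transform $\ell\gamma(p)=\int_0^p(\gamma')^{-1}(\sigma)\,d\sigma$ appears below only because [1] writes the control weight with it.

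**Lemma 1.** *Let $\gamma$ satisfy (1). Set $\Theta(0)=0$ and $\Theta(z)=z-\gamma(z)/\gamma'(z)$ for $z>0$. Then, for all $z>0$ and $v\in\mathbb R$,*

$$
\boxed{\;v-\frac{\gamma(|v|)}{\gamma'(z)}\le\Theta(z),\quad\text{with equality if and only if } v=z.\;} \tag{2}
$$

*Moreover, $\Theta$ and $\kappa:=\Theta^{-1}$ are of class $\mathcal K_\infty$, and $(\ell\gamma/\mathrm{Id})^{-1}=\gamma'\circ\kappa$.*

*Proof.* The function $v\mapsto\gamma(|v|)$ has a strictly increasing derivative, so $\gamma(|v|)>\gamma(z)+\gamma'(z)(v-z)$ for $v\ne z$. Division by $\gamma'(z)$ gives (2), which we now use three times.

- Taking $v=0$ gives $\Theta(z)>0$. Since also $\Theta(z)<z$, the function $\Theta$ is continuous at $0$, as it is elsewhere.
- Taking $0<v<z$ gives $\Theta(z)>v-\gamma(v)/\gamma'(z)>\Theta(v)$.
- Letting $z\to\infty$ gives $\liminf\Theta(z)\ge v$ for every $v$.

Hence $\Theta,\kappa\in\mathcal K_\infty$. Finally, the graph of $\gamma'$ cuts the rectangle $[0,z]\times[0,\gamma'(z)]$ into pieces of areas $\gamma(z)$ and $\ell\gamma(\gamma'(z))$. These add up to $z\gamma'(z)$, so $(\ell\gamma/\mathrm{Id})\circ\gamma'=\Theta$, which is the last claim. ∎

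**Example 1 (Quadratic cost).** For $\gamma(s)=s^2$ we have $\Theta(z)=z/2$ and $\kappa(s)=2s$. The gap in (2) is $(v-z)^2/(2z)$, so (2) is a completion of squares. △

## 3. Optimality of the Control-Cost-Parametrized Feedback Laws

Consider

$$
\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R, \tag{3}
$$

with $f,g$ continuous. A *trajectory* from $x_0$ is a pair $(x,u)$ on $[0,\infty)$, with $u$ measurable and $x$ locally absolutely continuous, that satisfies $x(0)=x_0$ and (3) almost everywhere. Closed-loop solutions are understood in the same almost-everywhere sense.

The formula of [1] for the weight $r$ has a zero denominator where $u_0=0$. There we read it as $r=+\infty$, as [1] does at the origin, with $\infty\cdot0=0$.

**Theorem 1 (Krstić–Bhan [1, Theorem 1], under assumption (1)).** *Let $V\in C^1$ and $W\in C^0$ be positive definite and proper. Write $a=L_fV$ and $b=L_gV$, and suppose that*

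$$
b(x)=0,\ x\neq0\quad\Longrightarrow\quad a(x)\le -W(x). \tag{4}
$$

*For $\gamma$ satisfying (1), define*

$$
u_0=\begin{cases}-\dfrac{\max\{0,a+W\}}{b},&b\ne0,\\[1ex] 0,&b=0,\end{cases}
\qquad\qquad
\boxed{u^*=\operatorname{sgn}(u_0)\,\kappa(|u_0|)}
$$

*and*

$$
J=\int_0^\infty\big[q(x)+r(x)\gamma(|u|)\big]\,dt,\qquad
q=\max\{W,-a\},\qquad
r=\frac{|b|}{(\ell\gamma/\mathrm{Id})^{-1}(|u_0|)} .
$$

*Then the following hold.*

1. *The feedback $u^*$ is the unique minimizer of $J$: every trajectory from $x_0$ has $J\ge V(x_0)$, with equality if and only if $u(t)=u^*(x(t))$ almost everywhere.*
2. *The functions $q$ and $r$ are positive for $x\ne0$, with $q(0)=0$ and $r(0)=+\infty$.*
3. *The minimal value of $J$ is $V(x_0)$ whenever the closed loop under $u^*$ has a trajectory from $x_0$.*
4. *Both $u_0$ and $u^*$ are globally asymptotically stabilizing: under either, $\dot V\le-W$, the origin is stable, all solutions are bounded, and all trajectories converge to the origin.*
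5. *Suppose that, whenever $b(\bar x)=0$, we have $(a+W)/b\to0$ as $x\to\bar x$ within $\{b\ne0\}$. Then $u_0$ and $u^*$ are continuous, and both closed loops have a trajectory from every initial state.*

*Proof.* Since $\nabla V(0)=0$, both $a$ and $b$ vanish at the origin. By (4) and the definition of $u_0$, we therefore have everywhere

$$
a+bu_0=\min\{a,-W\}=-q. \tag{5}
$$

By Lemma 1, $r=|b|/\gamma'(|u^*|)$ where $u_0\neq0$. Together with $q\ge W$, this gives assertion 2.

*The pointwise inequality.* By (5), the Hamiltonian is

$$
H(x,u):=a+bu+q+r\gamma(|u|)=b(u-u_0)+r\gamma(|u|).
$$

We claim that

$$
H(x,u)\ge0,\quad\text{with equality if and only if }u=u^*(x). \tag{6}
$$

If $u_0=0$, then $u^*=0$ and $r=+\infty$, so (6) is immediate. Otherwise put $z=|u^*|$ and $v=u\operatorname{sgn}(u_0)$. Since $|u_0|=\Theta(z)$ and $u_0$ has the sign of $-b$,

$$
H(x,u)=|b|\left[\Theta(z)-v+\frac{\gamma(|v|)}{\gamma'(z)}\right], \tag{7}
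$$

and (6) is exactly (2).

*Assertions 1 and 3.* Let $J_T$ be the cost of a trajectory on $[0,T]$. Since $\dot V=a+bu$ almost everywhere,

$$
J_T+V(x(T))=V(x_0)+\int_0^TH\,dt. \tag{8}
$$

If $J<\infty$, then $\int_0^\infty W\,dt<\infty$. As $W$ is positive definite and proper, $x(T_k)\to0$ along some sequence $T_k\to\infty$. Thus (8) gives $J=V(x_0)+\int_0^\infty H\,dt$. This applies in particular to trajectories under $u^*$, for which $H=0$ and (8) gives $J\le V(x_0)$. Both assertions now follow from (6).

*Assertion 4.* We have $\dot V\le-q\le-W$, under $u_0$ by (5) and under $u^*$ by (6). So $V$ is nonincreasing along solutions, which gives stability and boundedness. Along a trajectory, $\int_0^\infty W\,dt\le V(x_0)$. As above, $x(T_k)\to0$, and monotonicity gives $V(x(t))\to0$.

*Assertion 5.* On the open set $\{b\ne0\}$, the function $u_0$ is continuous and $|u_0|\le|(a+W)/b|$. Elsewhere it is zero. The hypothesis therefore makes $u_0$ continuous, and $u^*$ is its composition with the continuous map $s\mapsto\operatorname{sgn}(s)\kappa(|s|)$. By Peano's theorem, a continuous vector field has a local solution through every point. These solutions are bounded by assertion 4, so they extend to $[0,\infty)$. ∎

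The existence of a closed-loop trajectory, explicit in assertion 3, is tacit in [1]. It does not follow from (4) alone.

**Example 2 (A closed loop without a solution).** Take

$$
\dot x_1=-x_1,\qquad \dot x_2=x_1-x_2+u,\qquad V=\tfrac12|x|^2,\qquad W=|x|^2,\qquad\gamma(s)=s^2.
$$

Then $b=x_2$ and $a+W=x_1x_2$, so (4) holds. The feedback is $u^*=-2x_1$ where $x_1x_2>0$, and zero elsewhere. A solution from $(1,0)$ would have $x_1=e^{-t}$ and $x_2\dot x_2=-x_1|x_2|-x_2^2\le0$. Hence $x_2\equiv0$ and $u^*\equiv0$ along it. But then $\dot x_2=x_1\neq0$, a contradiction. △

Two remarks can be read off the proof.

**The weight where $L_gV=0$.** At these states the formula for $r$ reads $0/0$, and $H=r\gamma(|u|)$. Any value of $r$ in $(0,\infty]$ gives (6), so the choice made there does not affect optimality.

**The half-Sontag formula.** Properness of $W$ was used only to obtain $x(T_k)\to0$, and boundedness of the trajectory serves equally well. Theorem 1 thus holds for any continuous positive definite $W$ satisfying (4), provided $J$ is minimized over bounded trajectories. If $a<0$ whenever $b=0$ and $x\ne0$, one may take $W=\frac12\big(\sqrt{a^2+b^4}-a\big)$. Then $q=W$ and $u_0$ is half of Sontag's formula, as in [1, Corollary 1].

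## 4. Stability under an Approximate Expander

In [1], $\kappa$ is also replaced by the output of a neural operator. Only the size of the error matters here, so let $\hat\kappa$ be any real function on $[0,\infty)$. Define the approximate feedback and its induced state cost by

$$
\hat u=\operatorname{sgn}(u_0)\,\hat\kappa(|u_0|),\qquad \hat q=-a-b\hat u-r\gamma(|\hat u|).
$$

Fix $\alpha_1,\alpha_2\in\mathcal K_\infty$ with $\alpha_1(|x|)\le V(x)\le\alpha_2(|x|)$, and write $\mathcal S_R=\{V\le R\}$.

**Theorem 2 (Corrected form of [1, Theorem 2]).** *In the setting of Theorem 1, let $R_0>\delta>0$ and $R=\alpha_2(R_0)$.*

1. ***Semiglobal practical stability.*** *There are $\varepsilon^*,\lambda>0$ such that, if $|\hat u-u^*|<\varepsilon^*$ on a neighborhood of $\mathcal S_R$, then every solution under $\hat u$ with $|x(0)|\le R_0$ stays in $\mathcal S_R$ and satisfies, on its interval of existence,*

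$$
|x(t)|\le\max\left\{\alpha_1^{-1}\big(e^{-\lambda t}\alpha_2(|x(0)|)\big),\ \delta\right\}.
$$

2. ***Second-order cost error.*** *Let $\gamma\in C^2(0,\infty)$ and $K=[\underline z,\overline z]\subset(0,\infty)$. There is a constant $C$, independent of $\hat\kappa$ and $\varepsilon$, such that*

$$
0\le q(x)-\hat q(x)\le C\varepsilon^2
$$

*whenever $x\in\mathcal S_R$, $|u^*(x)|\in K$, and $|\hat u(x)-u^*(x)|\le\varepsilon\le\underline z/2$. Where $u_0=0$, one has $\hat q=q$.*

This differs from the statement in [1] in three ways.

First, the error bound in part 1 is assumed on a neighborhood of $\mathcal S_R$, so that a discontinuous feedback cannot push the state out from the boundary. If $\hat u$ and $u^*$ are continuous, the bound on $\mathcal S_R$ itself implies this.

Second, we keep the cost of Theorem 1, whereas [1, Theorem 2] switches to $q=W$ and $\gamma(\sqrt r\,|u|)$. The two control costs agree for quadratic $\gamma$.

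Third, part 2 is narrower than the claim in [1], which is made on all of $\mathcal S_R$. Our condition $|u^*|\in K$ describes the range on which [1, Proposition 1] guarantees the accuracy of $\hat\kappa$. Some restriction is necessary.

**Example 3 (No uniform second-order bound).** Take $\dot x=x^3-2x+u$, $V=x^2/2$, $W=x^2$, $\gamma(s)=s^2$, and $\hat\kappa=\kappa+\varepsilon$ with $\varepsilon>0$. For $x>1$ we have $u_0=-x(x^2-1)$, $q=W$, and $r=1/(4(x^2-1))$. With either form of the cost, (7) and Example 1 give

$$
q-\hat q=\frac{\varepsilon^2}{4(x^2-1)} .
$$

This is unbounded on $\mathcal S_R$ for every $R>1/2$, although $|\hat u-u^*|\le\varepsilon$ everywhere. △

## 5. Proof of Theorem 2

Let $M>0$ bound $|b|$ on $\mathcal S_R$.

**Part (1).** Put $c=\alpha_1(\delta)<R$, and let $w>0$ be the minimum of $W$ on the compact set $A=\{c\le V\le R\}$. Choose $\varepsilon^*=w/(2M)$ and $\lambda=w/(2R)$. On a neighborhood of $\mathcal S_R$,

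$$
\dot V=a+bu^*+b(\hat u-u^*)\le-W+\varepsilon^*|b|.
$$

On $A$, the right side is at most $-w/2\le-\lambda V$. Being continuous, it is negative on a neighborhood of $A$. Hence solutions can leave neither $\mathcal S_R$ nor $\mathcal S_c$, and

$$
V(x(t))\le\max\{e^{-\lambda t}V(x(0)),\,c\}.
$$

The bounds $\alpha_1(|x|)\le V(x)\le\alpha_2(|x|)$ give the claim.

**Part (2).** By definition, $q-\hat q=H(x,\hat u)$. This is nonnegative by (6), and it is zero where $u_0=0$, since $\hat u=0$ there. If $z=|u^*|\in K$, put $v=\hat\kappa(|u_0|)$. Then $|v-z|\le\varepsilon$, so $v\in I:=[\underline z/2,\,2\overline z]$. By (7) and Taylor's theorem,

$$
q-\hat q=\frac{|b|}{\gamma'(z)}\big[\gamma(v)-\gamma(z)-\gamma'(z)(v-z)\big]\le\frac{M\max_I\gamma''}{2\gamma'(\underline z)}\,\varepsilon^2 .\qquad∎
$$

## 6. Conclusions

The magnitude of the Krstić–Bhan feedback is the abscissa at which a line of positive slope through $(|u_0|,0)$ touches the graph of the control cost. The control weight is $|L_gV|$ divided by that slope. Because the graph lies above its tangents, the expander exists and the closed-loop trajectories are exactly those of cost $V(x_0)$, below which no trajectory can go. Where $u_0\neq0$, the weighted gap between the graph and the tangent is the cost error of an approximate expander.
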